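\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{The Non-Markovian Policy Gradient Theorem from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the policy gradient theorem of Kar et al.\ (2026) for Agent
State-Markov (ASM) policies in non-Markovian decision processes (NMDPs). We
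prove its episodic and infinite-horizon discounted forms by one short argument.
The inequality $e^y\ge1+y$ shows that a change in the objective differs from a
finite linear combination of log-probability ratios by at most a second such
combination. The second combination is minimized at the current parameter, so
it vanishes to first order, and the theorem follows. Only finite sums are
differentiated, even when the horizon is infinite. The hypotheses of fixed
support and bounded score are not needed. The same estimate gives the smoothness
of the objective without computing its Hessian, and with it the convergence
guarantees for the associated algorithm.
\end{abstract}

\section{Introduction}

Policy gradient methods are a basic tool of reinforcement learning. They rest on
an identity that writes the gradient of the expected return as an expectation
over trajectories, so that it can be estimated by simulation. The identity is
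usually stated for Markov decision processes (MDPs). In many tasks, however,
observations and rewards depend on everything that has happened so far, and the
agent has to learn what to remember as well as how to act.

\citet{kar2026} treat such tasks with Agent State-Markov (ASM) policies, which
update a finite memory at random and choose actions from it. Their main result
is a policy gradient theorem for these policies in episodic and discounted
non-Markovian decision processes (NMDPs). The formula is easy to guess. The
analytic work lies in showing that the discounted return, an infinite series
over histories, is differentiable and has the guessed derivative. The usual
method differentiates truncations of the series and then shows that their
gradients converge uniformly in the parameter.

In this work, we compare the returns at two parameters directly. We show that
\begin{align}
    \abs{J(\theta')-J(\theta)-L(\theta')}\le r_{\max}D(\theta'),
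    \label{eq:intro}
\end{align}
where $J$ is the return, $r_{\max}$ bounds the rewards, and $L$ and $D$ are
linear combinations of the finitely many numbers
$\log(\pi_{\theta'}/\pi_\theta)$. This inequality controls its own error term.
It forces $D\ge0=D(\theta)$, so $\nabla D(\theta)=0$. Hence $\nabla J(\theta)$
exists and equals $\nabla L(\theta)$, which is the policy gradient formula.

\subsection{Main contributions}

\textbf{One proof for both horizons.}
We prove the ASM policy gradient theorem in its return form and its $Q$-function
form (Theorems~\ref{thm:episodic} and~\ref{thm:discounted}).
Appendix~\ref{app:pg} contains the whole proof, which uses no auxiliary lemma.

\textbf{Fewer hypotheses.}
The policy need only be differentiable at the parameter under consideration.
\citet{kar2026} also require its support to be independent of the parameter and,
in the discounted case, its score to be uniformly bounded.

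\textbf{Smoothness from the same estimate.}
Under their regularity assumptions, \eqref{eq:intro} gives a smoothness constant
of order $H^2$ for horizon $H$, where their Hessian computation gives order
$H^3$. Their convergence guarantees then follow by standard arguments, which we
include.

\subsection{Related work}

Likelihood-ratio gradient formulas are classical
\citep{glynn1990,williams1992,sutton1999,baxter2001}. For policies with random
memory, they were obtained by \citet{meuleau1999} for finite-state controllers
and by \citet{alhafez2024} for stochastic stateful policies, in Markovian and
partially observable environments.

The shortest earlier derivation that we know differentiates the expectation of
each reward separately and sums over time
(\citealp[Section~3.2]{meuleau1999}; \citealp[Theorem~1]{schulman2015}). It does
not use the Markov property, and it is already simpler than the proof of
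\citet{kar2026}. For a finite horizon it takes a few lines, and we do not claim
to shorten that special case. For the full theorem it must be completed by a
theorem on differentiating infinite series, together with a bound on the
derivatives that is uniform near the parameter. Table~\ref{tab:steps} lists the
steps that our argument removes. In their place we use $e^y\ge1+y$ and the
vanishing of a gradient at a minimum, and, for smoothness, Taylor's theorem and
Hoeffding's lemma.

\begin{table}[t]
\centering\small
\begin{tabular}{lccc}
\toprule
Step & Kar et al. & Reward by reward & Here\\
\midrule
Differentiate the probability of a history & yes & yes & no\\
Cancel past rewards by conditioning & yes & no & no\\
Bound gradient tails uniformly in the parameter & yes & yes & no\\
Exchange a derivative with a limit & yes & yes & no\\
Differentiate the return again for smoothness & yes & yes & no\\
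\bottomrule
\end{tabular}
\caption{Steps in the proofs of the discounted theorem and of smoothness.}
\label{tab:steps}
\end{table}

Closest to our method are the logarithmic lower bounds on the return used in
expectation-maximization (EM) and minorization algorithms
\citep{dayan1997,kober2011,leroux2016,ghosh2020}, whose tangency to the return
is well known. In particular, \citet[Appendix~B]{schulman2015} apply
$e^y\ge1+y$ to rewards of one sign, and \eqref{eq:intro} amounts to their bound
for the two rewards $r_{\max}\pm r_t$. \citet{vaswani2022} give a related lower
bound for MDPs with a Kullback--Leibler penalty. These works use such bounds to
design algorithms, with the gradient formula already available. Our contribution
is to use the two bounds together to prove differentiability and the formula,
which to our knowledge is new. The remaining ideas are also borrowed. That a
divergence is stationary at its minimum underlies Fisher's identity in EM
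\citep[Chapter~10]{cappe2005}. Proving differentiability by squeezing is
familiar from envelope theorems \citep{clausen2020}.

For discounted MDPs, a smoothness constant of the form obtained here is due to
\citet{yuan2022}. Our passage from smoothness to convergence follows
\citet{kar2026} and the usual analysis of stochastic gradient methods
\citep{bertsekas2000,ghadimi2013}, and we claim no novelty for it.

\textbf{Notation.} We keep the notation of \citet{kar2026} where possible. Thus
$[H]=\{1,\dots,H\}$ and $O_{1:t}=(O_1,\dots,O_t)$. Norms are Euclidean for
vectors and spectral for matrices, and $\nabla$ is the gradient in the policy
parameter.

\section{Episodic non-Markovian decision processes}
\label{sec:episodic}

Let $\cO$ and $\cA$ be finite sets of observations and actions, and let $H$ be
the horizon. The first observation $O_1$ has law $\mu$. After seeing $O_t$, the
agent takes an action $A_t$ and earns $r_t(O_{1:t},A_{1:t})$, which we
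abbreviate to $r_t$. If $t<H$, the environment then draws
$O_{t+1}\sim p_t(\cdot\mid O_{1:t},A_{1:t})$. The kernels $p_t$ are arbitrary,
and the rewards satisfy $\abs{r_t}\le r_{\max}$ for some $r_{\max}>0$. Put
$R_{t:H}\coloneqq\sum_{\ell=t}^H r_\ell$.

\subsection{Agent states and ASM policies}

The agent keeps a state $S_t$ in a finite set $\cS$. Starting from a fixed pair
$(S_0,A_0)$, an ASM policy with parameter $\theta\in\bR^d$ draws
\begin{align*}
    (S_t,A_t)\sim\pi_{\theta,t}(\cdot,\cdot\mid S_{t-1},A_{t-1},O_t).
\end{align*}
In \citet{kar2026}, this kernel is the product of a state update and a control
policy. We will not need the factorization.

We view the policy as a \emph{finite table} $(\pi_\theta(x))_{x\in\cX}$, indexed
by $\cX=[H]\times\cS\times\cA\times\cO\times\cS\times\cA$. The entry used at
time $t$ is $X_t\coloneqq(t,S_{t-1},A_{t-1},O_t,S_t,A_t)$, so that
\begin{align*}
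    \pi_\theta(X_t)=\pi_{\theta,t}(S_t,A_t\mid S_{t-1},A_{t-1},O_t).
\end{align*}
This number is almost surely positive when $\pi_\theta$ is played. We write
$\bE_\theta$ for the corresponding expectation.

\subsection{Policy gradient for episodic NMDPs}

Define $J(\theta)\coloneqq\bE_\theta[R_{1:H}]$ and
$Q_t\coloneqq\bE_\theta[R_{t:H}\mid O_{1:t},A_{0:t},S_t]$.

\begin{theorem}[Episodic ASM policy gradient]\label{thm:episodic}
If every entry of the policy table is differentiable at $\theta$, then so is
$J$, and
\begin{align}
    \nabla J(\theta)
    =\bE_\theta\left[\sum_{t=1}^H R_{t:H}\,\nabla\log\pi_\theta(X_t)\right]
    =\bE_\theta\left[\sum_{t=1}^H Q_t\,\nabla\log\pi_\theta(X_t)\right].
    \label{eq:episodic}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:pg}. The ASM Policy Gradient (ASMPG) algorithm
of \citet{kar2026} starts from a fixed $\theta_1$ and sets
$\theta_{k+1}=\theta_k+\alpha_k\widehat g_k$. Here $\widehat g_k$ is the sum
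inside the first expectation in \eqref{eq:episodic}, evaluated at $\theta_k$ on
a fresh trajectory of $\pi_{\theta_k}$.

\subsubsection{Convergence guarantees}

The following conditions of \citet{kar2026} are used only for smoothness and
convergence.

\begin{assumption}\label{assum}
The set of positive entries of $\pi_\theta$ does not depend on $\theta$. For
each such entry $x$, the function $\log\pi_\theta(x)$ is twice differentiable on
$\bR^d$, with $\norm{\nabla\log\pi_\theta(x)}\le G$ and
$\norm{\nabla^2\log\pi_\theta(x)}\le M$ for constants $G,M>0$.
\end{assumption}

Let $W\coloneqq H(H+1)/2$, and define
\begin{align}
    \beta_0\coloneqq r_{\max}W(M+G^2),\qquad
    C\coloneqq2r_{\max}WG,\qquad
    \Delta_1\coloneqq\sup_\theta J(\theta)-J(\theta_1).
    \label{eq:constants}
\end{align}

\begin{lemma}[Smoothness]\label{lem:smooth}
Under Assumption~\ref{assum}, for all $\theta,v\in\bR^d$,
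\begin{align}
    \abs{J(\theta+v)-J(\theta)-\ip{\nabla J(\theta)}{v}}
    \le\tfrac12\beta_0\norm{v}^2,
    \label{eq:smooth}
\end{align}
and $\nabla J$ is $\beta_0$-Lipschitz.
\end{lemma}

\begin{theorem}[Convergence of ASMPG]\label{thm:conv}
Let Assumption~\ref{assum} hold, let $\beta\ge\beta_0$, and let the stepsizes be
deterministic and positive. For $K\ge1$, put
$B_K\coloneqq\Delta_1+\frac18\beta C^2\sum_{k\le K}\alpha_k^2$.
\begin{enumerate}
\item[(a)] $\sum_{k\le K}\alpha_k\,\bE\norm{\nabla J(\theta_k)}^2\le B_K$.
\item[(b)] For each $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align*}
    \sum_{k\le K}\alpha_k\norm{\nabla J(\theta_k)}^2
    \le2B_K+\tfrac12C^2\log(1/\delta)\max_{k\le K}\alpha_k.
\end{align*}
\item[(c)] If $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$, then
$\nabla J(\theta_k)\to0$ almost surely.
\end{enumerate}
In particular, for the constant stepsize
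$\min\{1/\beta,\,C^{-1}\sqrt{\Delta_1/(\beta K)}\}$, with probability at least
$1-\delta$,
\begin{align}
    \frac1K\sum_{k=1}^K\norm{\nabla J(\theta_k)}^2
    \le\frac{2\beta\Delta_1}{K}+\frac94C\sqrt{\frac{\beta\Delta_1}{K}}
    +\frac{C^2\log(1/\delta)}{2K}.
    \label{eq:rate}
\end{align}
\end{theorem}

These results are proved in Appendices~\ref{app:smooth} and~\ref{app:conv}.
\citet{kar2026} use the same $C$ and take
$\beta=r_{\max}W\bigl(M+\frac{2H+1}{3}G^2\bigr)\ge\beta_0$, so \eqref{eq:rate}
implies their bound with their stepsize. Taking $\beta=\beta_0$ lowers the
leading term from order $H^{3.5}/\sqrt K$ to order $H^3/\sqrt K$, for fixed
$r_{\max}$, $G$, $M$ and $\Delta_1$.

\section{Infinite-horizon discounted non-Markovian decision processes}

Now let the process of Section~\ref{sec:episodic} run forever, with the same
finite spaces and the same bound on the rewards, and fix $\gamma\in(0,1)$. As in
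\citet{kar2026}, the policy is stationary: one kernel $\pi_\theta$ is used at all
times. It is therefore still a finite table. The index set is
$\cX=\cS\times\cA\times\cO\times\cS\times\cA$, and the entry used at time $t$ is
$X_t\coloneqq(S_{t-1},A_{t-1},O_t,S_t,A_t)$. Define
\begin{align*}
    R^\gamma_{t:\infty}\coloneqq\sum_{\ell\ge t}\gamma^{\ell-t}r_\ell,\qquad
    J_\gamma(\theta)\coloneqq\bE_\theta[R^\gamma_{1:\infty}],\qquad
    Q^\gamma_t\coloneqq\bE_\theta[R^\gamma_{t:\infty}\mid O_{1:t},A_{0:t},S_t].
\end{align*}

\subsection{Policy gradient for discounted NMDPs}

\begin{theorem}[Discounted ASM policy gradient]\label{thm:discounted}
If every entry of the policy table is differentiable at $\theta$, then so is
$J_\gamma$, and
\begin{align}
    \nabla J_\gamma(\theta)
    =\bE_\theta\left[\sum_{t=1}^\infty\gamma^{t-1}R^\gamma_{t:\infty}\,
        \nabla\log\pi_\theta(X_t)\right]
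    =\bE_\theta\left[\sum_{t=1}^\infty\gamma^{t-1}Q^\gamma_t\,
        \nabla\log\pi_\theta(X_t)\right].
    \label{eq:discounted}
\end{align}
\end{theorem}

Appendix~\ref{app:pg} proves this together with Theorem~\ref{thm:episodic}.

\begin{remark}
Consider two actions chosen with probabilities $\theta^2/(1+\theta^2)$ and
$1/(1+\theta^2)$. The support changes at $\theta=0$, and the score of the first
action, $2/(\theta(1+\theta^2))$, is unbounded near $0$. Both extra hypotheses
of \citet{kar2026} fail, but Theorems~\ref{thm:episodic}
and~\ref{thm:discounted} apply at every $\theta\in\bR$.
\end{remark}

\paragraph{Convergence guarantees.}
Lemma~\ref{lem:smooth} and Theorem~\ref{thm:conv} also hold for $J_\gamma$, with
$W\coloneqq(1-\gamma)^{-2}$ in \eqref{eq:constants} and with $\widehat g_k$
taken from the first expectation in \eqref{eq:discounted}. The proofs below
cover both cases. The constant of \citet{kar2026} is now
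$\beta=r_{\max}W\bigl(M+\frac{1+\gamma}{1-\gamma}G^2\bigr)\ge\beta_0$, so their
discounted guarantees follow as well. With $\beta=\beta_0$, the leading term has
order $(1-\gamma)^{-3}/\sqrt K$.

\section{Conclusion}

We derived the ASM policy gradient theorem, for both horizons, from a two-sided
comparison between the return and a logarithmic surrogate. The comparison gives
the existence of the gradient and its value in one step. It also gives the
smoothness bound on which the convergence of ASMPG depends.

The proof places no structural condition on the environment, but it does use the
finiteness of the policy table, which is part of the model of \citet{kar2026}.
For continuous agent states or actions, $L$ and $D$ become integrals, and their
differentiability would need a separate hypothesis.

\appendix

\section{Results related to episodic and discounted NMDPs}

We treat the two settings together. In the episodic case set $\gamma=1$. In the
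discounted case set $H=\infty$ and write $J$ and $Q_t$ for $J_\gamma$ and
$Q_t^\gamma$. Sums over time run from $1$ to $H$. In both cases,
\begin{align*}
    J(\theta)=\sum_t\gamma^{t-1}\bE_\theta[r_t],\qquad
    W=\sum_t t\gamma^{t-1}<\infty,
\end{align*}
and the return from time $t$ is
$R_t\coloneqq\sum_{\ell\ge t}\gamma^{\ell-t}r_\ell$. A history
$\tau=(o_{1:t},s_{1:t},a_{1:t})$ that uses the table entries $x_1,\dots,x_t$ has
probability
\begin{align}
    P_\theta(\tau)=\mu(o_1)\prod_{j<t}p_j(o_{j+1}\mid o_{1:j},a_{1:j})
    \prod_{j\le t}\pi_\theta(x_j).
    \label{eq:law}
\end{align}

\subsection{Policy gradient theorem}
\label{app:pg}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:episodic}
and~\ref{thm:discounted}}]
Fix $\theta$. For $\theta'$ near $\theta$, the finitely many entries $x$ with
$\pi_\theta(x)>0$ remain positive. For these entries put
$u_x\coloneqq\log(\pi_{\theta'}(x)/\pi_\theta(x))$, and define
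\begin{align*}
    \Lambda_t\coloneqq\sum_{j\le t}u_{X_j},\qquad
    L(\theta')\coloneqq\sum_t\gamma^{t-1}\bE_\theta[r_t\Lambda_t],\qquad
    D(\theta')\coloneqq-\sum_t\gamma^{t-1}\bE_\theta[\Lambda_t].
\end{align*}
Since $W<\infty$, these series converge absolutely for any values of the $u_x$.
So $L$ and $D$ are linear forms in the finitely many $u_x$, with coefficients
that do not depend on $\theta'$. In particular, both vanish at $\theta$ and are
differentiable there.

For a history $\tau$ of length $t$, let
\begin{align*}
    \rho(\tau)\coloneqq P_{\theta'}(\tau)-P_\theta(\tau)\bigl(1+\Lambda_t(\tau)\bigr),
\end{align*}
read as $P_{\theta'}(\tau)$ if $P_\theta(\tau)=0$. If $P_\theta(\tau)>0$, then
$P_{\theta'}(\tau)=P_\theta(\tau)e^{\Lambda_t(\tau)}$ by \eqref{eq:law}. Hence
$\rho\ge0$, because $e^y\ge1+y$. As $P_\theta$ and $P_{\theta'}$ both sum to one
over the histories of length $t$,
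\begin{align*}
    \bigl|\bE_{\theta'}[r_t]-\bE_\theta[r_t]-\bE_\theta[r_t\Lambda_t]\bigr|
    =\Bigl|\sum_\tau r_t(\tau)\rho(\tau)\Bigr|
    \le r_{\max}\sum_\tau\rho(\tau)
    =-r_{\max}\bE_\theta[\Lambda_t].
\end{align*}
Multiplying by $\gamma^{t-1}$ and summing over $t$ gives
\begin{align}
    \abs{J(\theta')-J(\theta)-L(\theta')}\le r_{\max}D(\theta').
    \label{eq:key}
\end{align}

By \eqref{eq:key}, $D\ge0=D(\theta)$ near $\theta$. So $\nabla D(\theta)=0$, and
the right side of \eqref{eq:key} is $o(\norm{\theta'-\theta})$. Therefore $J$ is
differentiable at $\theta$, with $\nabla J(\theta)=\nabla L(\theta)$. Since $L$
is a linear form in the $u_x$, this gradient is found by replacing each $u_x$
with $\nabla\log\pi_\theta(x)$:
\begin{align*}
    \nabla J(\theta)
    =\sum_t\gamma^{t-1}\bE_\theta\Bigl[r_t\sum_{j\le t}\nabla\log\pi_\theta(X_j)\Bigr]
    =\bE_\theta\Bigl[\sum_j\gamma^{j-1}R_j\,\nabla\log\pi_\theta(X_j)\Bigr].
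\end{align*}
The regrouping is valid because $W<\infty$ and the score at $\theta$ takes
finitely many values. This is the return form.

Finally, the rewards from time $j$ on, and the kernels used after $(S_j,A_j)$ is
drawn, depend on the history up to time $j$ only through
$(O_{1:j},A_{0:j},S_j)$. The conditional mean of $R_j$ given that history is
thus $Q_j$. The history determines $X_j$, so conditioning each term on it gives
the $Q$-function form.
\end{proof}

\subsection{Smoothness of the objective}
\label{app:smooth}

The remaining proofs use Hoeffding's lemma \citep{hoeffding1963}: if a random
variable $Y$ takes values in an interval of length $b$, then
$\bE[e^Y]\le\exp(\bE[Y]+b^2/8)$. The resulting bound on a divergence by half the
square of the largest absolute log-ratio is known from differential privacy
\citep{bun2016}.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:smooth}}]
The support is fixed, so \eqref{eq:key} holds for every $\theta'=\theta+v$.
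Taylor's theorem gives
$\abs{u_x-\ip{\nabla\log\pi_\theta(x)}{v}}\le M\norm v^2/2$, and hence
\begin{align*}
    \abs{L(\theta')-\ip{\nabla J(\theta)}{v}}\le r_{\max}WM\norm v^2/2.
\end{align*}
Also $\abs{u_x}\le G\norm v$, and conditioning on $(S_{j-1},A_{j-1},O_j)$ shows
that $\bE_\theta[\exp(u_{X_j})]=1$. Hoeffding's lemma then gives
$-\bE_\theta[u_{X_j}]\le G^2\norm v^2/2$, so $D(\theta')\le WG^2\norm v^2/2$.
Inserting these two bounds in \eqref{eq:key} proves \eqref{eq:smooth}.

The Lipschitz bound is a standard consequence. Let
$T_\theta(z)\coloneqq J(\theta)+\ip{\nabla J(\theta)}{z-\theta}$. Take any $w$
with $\norm w=\norm v$, and put $z_\pm\coloneqq(\theta+\theta'\pm w)/2$. By
\eqref{eq:smooth} at $\theta$ and at $\theta'$,
\begin{align*}
    \abs{T_{\theta'}(z_\pm)-T_\theta(z_\pm)}
    \le\tfrac18\beta_0\bigl(\norm{v+w}^2+\norm{v-w}^2\bigr)
    =\tfrac12\beta_0\norm v^2.
\end{align*}
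Subtracting the values at $z_+$ and $z_-$ gives
$\ip{\nabla J(\theta')-\nabla J(\theta)}{w}\le\beta_0\norm v^2$. Now maximize
over $w$.
\end{proof}

\subsection{Convergence results}
\label{app:conv}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:conv}}]
Put $n_k\coloneqq\norm{\nabla J(\theta_k)}$ and
$Y_k\coloneqq\ip{\nabla J(\theta_k)}{\widehat g_k}$. Let $\bE_k$ denote
expectation given the first $k-1$ trajectories. The policy gradient theorem
gives $\bE_k[Y_k]=n_k^2$. Moreover $\norm{\widehat g_k}\le r_{\max}WG=C/2$. By
\eqref{eq:smooth},
$\alpha_kY_k\le J(\theta_{k+1})-J(\theta_k)+\beta C^2\alpha_k^2/8$, and so
\begin{align}
    \sum_{k\le K}\alpha_kY_k\le B_K.
    \label{eq:telescope}
\end{align}
Taking expectations proves (a).

For (b), let $\lambda\coloneqq4/(C^2\max_{k\le K}\alpha_k)$. Since
$\abs{Y_k}\le Cn_k/2$, Hoeffding's lemma gives, for $k\le K$,
\begin{align*}
    \bE_k\bigl[e^{-\lambda\alpha_kY_k}\bigr]
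    \le\exp\bigl(-\lambda\alpha_kn_k^2+\lambda^2\alpha_k^2C^2n_k^2/8\bigr)
    \le\exp\bigl(-\lambda\alpha_kn_k^2/2\bigr).
\end{align*}
By successive conditioning,
$\exp\bigl(\lambda\sum_{k\le K}\alpha_k(n_k^2/2-Y_k)\bigr)$ has mean at most one.
By Markov's inequality, it is at most $1/\delta$ with probability at least
$1-\delta$. Taking logarithms and using \eqref{eq:telescope} proves (b).

For (c), part (a) and monotone convergence give $\sum_k\alpha_kn_k^2<\infty$
almost surely. Lemma~\ref{lem:smooth} gives $\abs{n_{k+1}-n_k}\le c\alpha_k$ with
$c\coloneqq\beta C/2$. Thus
\begin{align*}
    \abs{n_{k+1}^3-n_k^3}\le3c\alpha_k(n_k+c\alpha_k)^2
    \le6c\alpha_kn_k^2+6c^3\alpha_k^3.
\end{align*}
The right side is almost surely summable, so $n_k$ converges. Its limit is zero,
because $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_kn_k^2<\infty$.

To obtain \eqref{eq:rate}, let $\alpha$ be the stated stepsize. If $\Delta_1=0$,
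then $\alpha=0$ and all iterates equal the maximizer $\theta_1$, where the
gradient vanishes. Otherwise, divide (b) by $\alpha K$ and use
$1/\alpha\le\beta+C\sqrt{\beta K/\Delta_1}$ and
$\alpha\le C^{-1}\sqrt{\Delta_1/(\beta K)}$.
\end{proof}

The other two finite-time bounds of \citet{kar2026} follow by substitution. For
the constant stepsize $\min\{1/\beta,\,2C^{-1}\sqrt{2\Delta_1/(\beta K)}\}$,
part (a) gives
\begin{align*}
    \frac1K\sum_{k\le K}\bE[n_k^2]
    \le\frac{\beta\Delta_1}{K}+C\sqrt{\frac{\beta\Delta_1}{2K}}.
\end{align*}
For $\alpha_k=1/(\beta\sqrt k)$, part (b) gives, with probability at least
$1-\delta$,
\begin{align*}
    \frac1K\sum_{k\le K}n_k^2
    \le\frac{2\beta\Delta_1+\frac14C^2(1+\log K)+\frac12C^2\log(1/\delta)}{\sqrt K}.
\end{align*}

\end{document}
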